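# Risk-Aware Alignment Beyond the Local Regime: The Optimal Risk–Gain Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the risk that a policy optimized on noisy rewards fails to improve on its reference policy. Banerjee, Saha and Gopalan showed that, for Gaussian noise of known covariance, the covariance-weighted trust region has the least risk among quadratic trust regions too small to touch the boundary of the simplex. We optimize over all updates, of any size. For many independent prompts with individually weak signals, and for any regular feedback model, we determine the largest true gain that can be guaranteed at each risk level below 1/2. The earlier optimal risk is the level at which this gain falls to zero. The frontier is attained by a recentred projection of the score, whereas the covariance trust region can have risk tending to one. For arbitrarily correlated Gaussian noise we also find the exact finite-sample minimax risk, both when the covariance is known and when it must be learned from an ensemble.

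## 1 Introduction

Reinforcement learning from human feedback (Christiano et al., 2017; Ouyang et al., 2022) moves a reference policy toward responses that a learned reward scores highly. Because that reward is noisy, the new policy may be worse than the old one. Banerjee, Saha and Gopalan (2024), henceforth BSG, call the probability of this event the *risk*. For Gaussian noise with covariance $\Sigma$, they prove that the $\Sigma$-weighted trust region is the safest local quadratic trust region. Its risk is $\Phi(-z_{\max})$, where $z_{\max}$ is a signal-to-noise ratio.

**Limits of the Local Theory.** This theorem compares only quadratic trust regions, assumes Gaussian noise, and takes $\Sigma$ as known. It also needs a radius so small that no probability can reach zero. BSG point out that such radii are out of reach in practice, and their simulations show that the ordering can reverse at larger ones. Moreover, shortening a step does not change its risk, so risk alone says nothing about how much a safe update can gain.

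**Example Illustration.** Take $n$ prompts with two responses each, and let the reference choose the first with probability $p<1/2$. The first response is truly worse by $z/\sqrt n$, and each reward difference is observed with unit Gaussian noise. For $z=3$ the local update has risk about $0.13\%$, but it hardly moves the policy.

Now enlarge the trust region until a typical probability moves by a constant. Noise can raise the first probability by $1-p$ and can lower it by only $p$. The policy therefore drifts toward the worse response, and the risk tends to one as $n$ grows (Proposition 4). This suggests the question we address:

*Over all ways of updating a reference policy, how much true reward can be gained at a given risk, and which update gains it?*

**Contributions.** First, we determine the minimax risk–gain frontier for many independent, weakly informative prompts, up to an explicit vanishing error (Theorem 1). The result covers all updates, convex trust regions of any size at each prompt, and non-Gaussian feedback. Second, in BSG's own model with arbitrary correlations, we extend their theorem to all updates and find the exact minimax risk when $\Sigma$ is unknown (Theorem 2). Third, we show what happens to the covariance trust region at the boundary. It keeps the optimal error exponent for strong signals (Proposition 3), but for diffuse signals it can fail at every radius (Proposition 4). The results are theoretical, and we report no experiments.

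**Related Work.** BSG is the closest work. Other treatments of reward uncertainty penalize the reward by ensemble disagreement (Coste et al., 2023; Hahami et al., 2026). Bastani et al. (2025) characterize a frontier between the value of a policy and its statistical significance in a later evaluation. Montiel Olea et al. (2026) compare how often plug-in and cautious decisions are counterproductive. Quantile criteria go back to Roy (1952) and Kataoka (1963), and Delage and Mannor (2010) optimize them under a prior on rewards. Our criterion is the worst case over true rewards, and we know of no earlier solution for it.

We borrow several classical ideas. A clipped and recentred score is the optimal bounded influence function of robust statistics (Hampel et al., 1986). Deriving a least favourable product prior from a convex program follows Pinsker (1980) and Ingster and Suslina (2003). In Theorem 2, the Beta law for the sample-covariance direction is due to Reed et al. (1974), and its regression form to Britten-Jones (1999). The new part there is the matching lower bound, which uses diffuse priors as in the minimax theory of least squares (Mourtada, 2022).

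## 2 Preliminaries

**Notations.** There are $n$ prompts $x$, with probabilities $\rho(x)>0$, and $k+1\ge2$ responses per prompt. A policy is the vector $\pi(x,y)=\rho(x)\pi(y\mid x)$. The reference $\pi_0$ is strictly positive and $r^*$ is the true reward. The deviations $\pi-\pi_0$ span a space $\mathcal T$ of dimension $D=nk$. We write $|\cdot|$ for the Euclidean norm, $\|d\|_H^2=d^\top Hd$, and $\Phi$ for the standard normal distribution function. An *update* is any measurable, possibly randomized, map from observations to policies.

**Definition 1 (Risk at a margin).** The *gain* of an update is $\Gamma:=n\,r^{*\top}(\pi-\pi_0)$. Its risk at margin $g$ is
$$\mathrm{Risk}_g:=\mathbb P(\Gamma\le g).$$

For uniform $\rho$, the gain is the improvement summed over prompts. The risk of BSG is $\mathrm{Risk}_0$.

### 2.1 Mathematical Model

**Assumption 1 (Gaussian rewards).** We observe independent $R_1,\dots,R_m\sim\mathcal N(r^*,\Sigma)$, with $\Sigma$ positive definite.

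Set $z_{\max}:=\max_{0\ne d\in\mathcal T}r^{*\top}d/\|d\|_\Sigma$. Let $\pi_H$ maximize the average observed reward over policies satisfying $\frac12\|\pi-\pi_0\|_H^2\le\epsilon$. For $m=1$, $z_{\max}>0$ and sufficiently small ("interior") radii, BSG prove
$$\mathrm{Risk}_0(\pi_H)\ \ge\ \mathrm{Risk}_0(\pi_\Sigma)=\Phi(-z_{\max}).\tag{1}$$

**Coordinates.** Let the columns of $B_x$ be a basis of the zero-sum vectors in $\mathbb R^{k+1}$. Define $\mu_x,a_x\in\mathbb R^k$ by
$$\mu_x=B_x^\top r_x^*,\qquad B_xa_x=n\rho(x)\big(\pi(\cdot\mid x)-\pi_0(\cdot\mid x)\big).$$
Then $\Gamma=\sum_x\mu_x^\top a_x$. Let $K_x$ be the set of permitted $a_x$. It may describe the whole simplex at $x$, or a trust region such as a KL ball.

**Assumption 2 (Regular feedback).** We observe independent $O_x$ with densities $f_{x,\mu_x}$. Write $\mathbb E_0$ for expectation at $\mu=0$. There are scores $s_x$ with $\mathbb E_0s_x=0$ and $\mathbb E_0s_xs_x^\top=I$, and a nondecreasing $\omega$ with $\omega(0+)=0$, such that
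$$\int\big|f_{x,u}-(1+u^\top s_x)f_{x,0}\big|\le|u|\,\omega(|u|)\qquad(|u|\le1).\tag{2}$$
Each $K_x$ is closed and convex, and $\{|a|\le c\}\subseteq K_x\subseteq\{|a|\le C\}$ with $c>0$.

The identity Fisher information is a choice of $B_x$. For Gaussian rewards with one covariance block $\Sigma_x$ per prompt and $m=1$, choose $B_x^\top\Sigma_xB_x=I$ and $s_x=O_x=B_x^\top R_x$. Then $|\mu|=z_{\max}$, and $B_xs_x$ is BSG's score. Condition (2) holds with $\omega(t)=t$, since its left side is at most $(e^{|u|^2}-1-|u|^2)^{1/2}$.

Assumption 2 also covers any fixed additive noise law with finite Fisher information, including Laplace and Cauchy noise. It covers a fixed connected design of Bradley–Terry comparisons as well.

## 3 Risk Optimal Updates

We consider signals spread over many prompts. For $z>0$ and $n\tau^2\ge z^2$, let
$$\mathcal S:=\Big\{\mu:\ \sum_x|\mu_x|^2\ge z^2,\ \ \max_x|\mu_x|\le\tau\Big\}.$$
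The best gain that can be guaranteed at risk level $\alpha$ is
$$G(\alpha):=\sup\{g:\ \text{some update has }\mathrm{Risk}_g\le\alpha\text{ for every }\mu\in\mathcal S\}.$$

**The Variational Problem.** Let $\Psi$ be the set of families $\psi=(\psi_x)$ in which $\psi_x$ maps $O_x$ measurably into $K_x$. Let $\Psi_0$ contain the *centred* families, those with $\mathbb E_0\psi_x=0$ for every $x$. Let $\mathcal L$ be the set of families of positive semidefinite $k\times k$ matrices with $\sum_x\operatorname{tr}\Lambda_x=z^2$ and $\operatorname{tr}\Lambda_x\le\tau^2$. With $q:=\Phi^{-1}(1-\alpha)$, define
$$J(\psi,\Lambda):=\sum_x\mathbb E_0[s_x^\top\Lambda_x\psi_x]-q\Big(\sum_x\mathbb E_0[\psi_x^\top\Lambda_x\psi_x]\Big)^{1/2},\qquad V:=\max_{\psi\in\Psi_0}\min_{\Lambda\in\mathcal L}J(\psi,\Lambda).\tag{3}$$

**Theorem 1 (The Risk–Gain Frontier).** *Let Assumption 2 hold, let $0<\alpha<1/2$, and put $\delta:=(\omega(\tau)+\sqrt\tau)^{1/2}$. There is a constant $A\ge1$, depending only on $\alpha,z,c,C$, such that whenever $\delta\le1/A$,*
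$$|G(\alpha)-V|\le A\delta.$$
*More precisely:*

*(i) Every update has $\mathrm{Risk}_{V+A\delta}>\alpha$ for some $\mu\in\mathcal S$.*

*(ii) If $V>A\delta$, there are $\lambda>0$, vectors $b_x$ and positive definite $\Lambda_x$ such that the update*
$$a_x=\arg\min_{a\in K_x}\big\|a-\lambda s_x(O_x)-b_x\big\|_{\Lambda_x}\tag{4}$$
*is centred and has $\mathrm{Risk}_{V-A\delta}\le\alpha$ for every $\mu\in\mathcal S$.*

*(iii) $V=0$ if $\alpha\le\Phi(-z)$, and $V>0$ otherwise. For every $T>0$,*
$$V\ge\frac{cz}{2T}\big((1-\chi_T)z-q\big),\qquad \chi_T:=\max_x\mathbb E_0\big[|s_x|^2\mathbf 1\{|s_x|>T\}\big].$$

*Proof outline.* Under a centred family $\psi$, the gain is a sum of small independent terms. When $|\mu|=z$, its $\alpha$-quantile is close to $J(\psi,\Lambda)$ at $\Lambda_x=\mu_x\mu_x^\top$. This leads to (ii).

For (i), a saddle point of (3) supplies matrices $\Lambda_x$ and multipliers $\beta_x$ for the centring constraints. We draw $\mu_x$ with mean $\beta_x$ and second moment close to $\Lambda_x$. With high probability over the data, every feasible policy then has a posterior gain quantile of at most $V+O(\delta)$. This covers updates that pool information across prompts. Appendix A.2 gives the full proof.

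**Remark 1.** The optimal risk $\Phi(-z)$ in (1) is the endpoint of the frontier. At any higher level, (iii) gives a guaranteed gain bounded away from zero as $n\to\infty$ and $\tau\to0$, provided the scores are uniformly square integrable. Gaussian scores with fixed $k$ satisfy this condition.

**Remark 2.** For non-Gaussian noise, Fisher information takes the place of the inverse covariance. With two responses and Laplace noise on their difference, $|\mu|=\sqrt2\,z_{\max}$, where $z_{\max}$ is computed from the variance. By the central limit theorem the local covariance update has limiting risk $\Phi(-z_{\max})$. Update (4) reaches every level above $\Phi(-\sqrt2\,z_{\max})$.

### 3.1 Correlated and Unknown Covariances

At margin zero we can drop both independence across prompts and weakness of the signal, and obtain exact answers.

**Theorem 2 (Exact Minimax Risk over All Updates).** *Let Assumption 1 hold and let $z>0$.*

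*(a) If $\Sigma$ is known, then*
$$\inf_{\text{updates}}\ \sup_{r^*:\,z_{\max}\ge z}\mathrm{Risk}_0=\Phi(-z\sqrt m).$$
*Moreover, every update that depends only on within-prompt reward differences, and whose deviation is odd in them, has $\mathrm{Risk}_0\ge\Phi(-z_{\max}\sqrt m)$ at every $r^*$.*

*(b) If $\Sigma$ is unknown and $D\ge2$, then*
$$\inf_{\text{updates}}\ \sup_{(r^*,\Sigma):\,z_{\max}\ge z}\mathrm{Risk}_0=\begin{cases}\mathbb E\,\Phi\big(-z\sqrt{mU}\big),&m\ge D,\\[2pt]1/2,&m<D,\end{cases}$$
*where $U\sim\mathrm{Beta}\big(\frac{m-D+1}2,\frac{D-1}2\big)$. For $m>D$, the local trust region weighted by the sample covariance attains this value.*

The proof is in Appendix A.3. Every interior $\pi_H$ is an odd update of the kind in (a), so (a) contains inequality (1).

**Remark 3.** Learning $\Sigma$ replaces the ensemble size by the random quantity $mU$, whose mean is $m-D+1$. With fewer than $D$ members, no update beats a random direction in the worst case, so some structural assumption on $\Sigma$ is necessary. The proof applies to any subspace of $\mathcal T$. For BSG's linearized parameterized policies, $D$ is the rank of the Jacobian.

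For strong signals we can also treat large radii under arbitrary correlations. Let $\epsilon_*$ be the largest radius for which $\pi_0+d\ge0$ whenever $d\in\mathcal T$ and $\frac12\|d\|_\Sigma^2\le\epsilon_*$.

**Proposition 3 (Strong Signals at the Boundary).** *Let Assumption 1 hold with $m=1$ and $D\ge2$. Fix $\epsilon>0$ and put $\kappa:=\min\{1,\sqrt{\epsilon_*/\epsilon}\}$. At radius $\epsilon$,*
$$\mathrm{Risk}_0(\pi_\Sigma)\le\mathbb P\big(\chi^2_D\ge\kappa^2z_{\max}^2\big).$$
*Conversely, uniformly over updates with $\frac12\|\pi-\pi_0\|_\Sigma^2\ge\epsilon$ almost surely,*
$$\sup_{r^*:\,z_{\max}=z}\mathrm{Risk}_0\ge\exp\big(-(1+o(1))\kappa^2z^2/2\big)\qquad(z\to\infty).$$
*If no deterministic policy lies strictly inside the trust region, $\pi_\Sigma$ belongs to this class and so has the optimal exponent in it.*

The proof is in Appendix A.4. We do not determine the frontier at positive margins for correlated prompts, or for signals concentrated on a few prompts.

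## 4 Recentred Policy Optimization

**The Update.** Rule (4) scales the score, adds an offset, and projects onto the feasible set. The offset ensures that the average updated policy equals $\pi_0$ when all responses are equally good. The metric $\Lambda_x$ is the second moment of the least favourable signal. None of these parameters depends on the observed feedback.

**Two Responses.** Return to the introductory model, now with a general $\mu$. Take uniform $\rho$, reference $(p,1-p)$, $m=1$ and $\Sigma=\frac12I$. Then
$$a_x=\pi(1\mid x)-p,\qquad K_x=[-p,1-p],\qquad O_x\sim\mathcal N(\mu_x,1).$$

When all prompts use the same $\psi$, the value of $J$ does not depend on $\Lambda$. At constant $\Lambda_x$, averaging the $\psi_x$ cannot decrease $J$. Hence (3) reduces to maximizing $z^2\mathbb E[Z\psi(Z)]-qz(\mathbb E\psi(Z)^2)^{1/2}$ over a single centred function, where $Z\sim\mathcal N(0,1)$.

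Suppose $0<q<z$. Lemma A.2, applied to one prompt, shows that the solution is
$$\pi(1\mid x)=\frac{w(O_x)-l}{u-l},\qquad w(o):=\min\{u,\max\{l,o\}\}.$$
The centring condition and the step size in that lemma say that the cut points $l<u$ satisfy
$$\frac1{u-l}\int_l^u\Phi(-y)\,dy=p,\qquad \operatorname{Var}w(Z)=\frac{q^2}{z^2}.$$
Gaussian integration by parts then gives the frontier:
$$V=\frac{z^2\big(\Phi(u)-\Phi(l)\big)-q^2}{u-l}>0.$$

The covariance trust region guarantees no fixed fraction of this gain, however its radius is tuned.

**Proposition 4 (Failure without Recentring).** *In this model let $p<1/2$, fix $z$, and let $n\to\infty$. For every sequence of radii $\epsilon_n$ and every $g>0$,*
$$\sup_{\mu\in\mathcal S}\mathrm{Risk}_g(\pi_\Sigma)\to1.$$
*If $\liminf n\epsilon_n>0$, this also holds for $g=0$.*

The proof is in Appendix A.5. In this model the Euclidean and local KL geometries are proportional to $\Sigma$ on $\mathcal T$, so the conclusion applies to them too.

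## Appendix A: Proofs

Appendix A.1 gives a quantile estimate and solves the variational problem. The remaining subsections prove the four results in order.

### A.1 Preliminaries

We use two standard results.

- **Berry–Esseen inequality** (see Shevtsova, 2010). A sum of independent centred variables $W_i$ with total variance $\sigma^2>0$ is within Kolmogorov distance $\sum_i\mathbb E|W_i|^3/\sigma^3$ of $\mathcal N(0,\sigma^2)$.
- **Minimax theorem** (Sion, 1958). A real function on a product of compact convex sets has a saddle point if it is concave and upper semicontinuous in its first argument, and convex and lower semicontinuous in its second.

**Lemma A.1 (Quantiles of a sum).** *For $0<\alpha<1/2$ there is $A_0=A_0(\alpha)$ with the following property. Let $W$ be a finite sum of independent variables, each within $h>0$ of its mean, and let $\sigma^2=\operatorname{Var}W$. For $\gamma\in[\alpha,1/2]$, put $w_\gamma=\mathbb EW+\Phi^{-1}(\gamma)\sigma$. Then*
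$$\mathbb P(W\le w_\gamma-A_0h)\le\gamma\le\mathbb P(W\le w_\gamma+A_0h).$$

*Proof.* If $\sigma\ge2h/\alpha$, the Berry–Esseen error is at most $h/\sigma\le\alpha/2$. The claim follows because $\Phi^{-1}$ is Lipschitz on $[\alpha/2,3/4]$.

Otherwise $|w_\gamma-\mathbb EW|\le2h|\Phi^{-1}(\alpha)|/\alpha$, and Chebyshev's inequality gives $\mathbb P(|W-\mathbb EW|\ge2h\alpha^{-3/2})\le\alpha$. Both inequalities follow. ∎

Write (3) as $J=L-q\sqrt Q$, where $L$ and $Q$ are the two sums. For $\psi\in\Psi$, Cauchy–Schwarz gives
$$\mathbb E_0[\psi_x^\top\Lambda_x\psi_x]\le C^2\operatorname{tr}\Lambda_x,\qquad\big|\mathbb E_0[s_x^\top\Lambda_x\psi_x]\big|\le C\operatorname{tr}\Lambda_x.\tag{5}$$

**Lemma A.2 (Saddle point).** *Let $\mathcal L'$ be a nonempty compact convex set of positive definite families, and let $V'=\max_{\Psi_0}\min_{\mathcal L'}J$. There are $\psi^*\in\Psi_0$, $\Lambda^*\in\mathcal L'$ and vectors with $|\beta_x|\le(C/c)\operatorname{tr}\Lambda_x^*$ such that*
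$$J(\psi,\Lambda^*)+\sum_x\beta_x^\top\mathbb E_0\psi_x\ \le\ V'\ \le\ J(\psi^*,\Lambda)\qquad(\psi\in\Psi,\ \Lambda\in\mathcal L').\tag{6}$$
*If $V'>0$, then $\psi^*$ can be taken of the form (4), with metric $\Lambda^*$ and $\lambda=Q(\psi^*,\Lambda^*)^{1/2}/q$.*

*Proof.* **Existence.** Consider $F=J(\psi,\Lambda)+\sum_x\beta_x^\top\mathbb E_0\psi_x$. Here $\psi$ ranges over $\Psi$, and $(\Lambda,\beta)$ ranges over the compact convex set given by $\Lambda\in\mathcal L'$ and $|\beta_x|\le(C/c)\operatorname{tr}\Lambda_x$.

The set $\Psi$ is convex and weakly compact in $\prod_xL^2(f_{x,0})$. The function $F$ is concave and norm continuous in $\psi$, hence weakly upper semicontinuous. It is convex and continuous in $(\Lambda,\beta)$. A saddle point therefore exists.

**Centring loses nothing.** Given $\psi\in\Psi$, put $\bar\psi_x=\mathbb E_0\psi_x$ and
$$\tilde\psi_x:=\frac{c}{c+|\bar\psi_x|}\,(\psi_x-\bar\psi_x).$$
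If $\bar\psi_x\ne0$, this is a convex combination of $\psi_x$ and $-c\bar\psi_x/|\bar\psi_x|\in K_x$. Hence $\tilde\psi\in\Psi_0$.

Centring and shrinking do not increase $Q$. By (5) and $\mathbb E_0s_x=0$, they reduce $L$ by at most $(C/c)\sum_x|\bar\psi_x|\operatorname{tr}\Lambda_x$. Thus $J(\tilde\psi,\Lambda)\ge\min_\beta F(\psi,\Lambda,\beta)$ for every $\Lambda$. Since $F=J$ on $\Psi_0$, the saddle value is $V'$ and the maximizing player has a centred optimal strategy $\psi^*$. This proves (6).

**Form of the maximizer.** If $V'>0$, then $\sigma^2:=Q(\psi^*,\Lambda^*)>0$. Put $y_x=(\sigma/q)\big(s_x+(\Lambda_x^*)^{-1}\beta_x\big)$. First-order optimality of $\psi^*$ for $F$ gives
$$\sum_x\mathbb E_0\big[(y_x-\psi_x^*)^\top\Lambda_x^*(\psi_x-\psi_x^*)\big]\le0\qquad(\psi\in\Psi).$$
Take $\psi_x$ to be the $\Lambda_x^*$-projection of $y_x$ onto $K_x$. Each integrand is then at least $\|\psi_x-\psi_x^*\|_{\Lambda_x^*}^2$. So $\psi^*$ equals this projection almost surely. ∎

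### A.2 Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $\alpha,z,c,C$. We take $\delta$ small, so that $\omega(\tau)\le\delta^2\le1$ and $\tau\le\sqrt\tau\le\delta^2$. By (2),
$$\|f_{x,u}-f_{x,0}\|_1\le2|u|\qquad(|u|\le\tau).\tag{7}$$

**Step 1: a nonsingular saddle point.** The family $\Lambda_x^0=z^2I/(nk)$ belongs to $\mathcal L$. Put $\mathcal L'=(1-\tau)\mathcal L+\tau\Lambda^0\subseteq\mathcal L$. By (5), replacing $\Lambda$ with $(1-\tau)\Lambda+\tau\Lambda^0$ changes $J$ by at most $2Cz^2\tau+qCz\sqrt\tau$. The objects supplied by Lemma A.2 therefore satisfy
$$V\le V'\le V+O(\delta^2),\qquad\min_{\Lambda\in\mathcal L}J(\psi^*,\Lambda)\ge V-O(\delta^2).\tag{8}$$

**Step 2: proof of (ii).** Use $a_x=\psi_x^*(O_x)$. This has the form (4), since $V'\ge V>0$.

Fix $\mu\in\mathcal S$. Put $\theta=|\mu|^2/z^2\ge1$ and $\Lambda_x=\mu_x\mu_x^\top/\theta$, so that $\Lambda\in\mathcal L$. Centring, (2) and (7) give
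$$\mathbb E\Gamma\ge\theta\big(L(\psi^*,\Lambda)-Cz^2\omega(\tau)\big),\qquad\operatorname{Var}\Gamma\le\theta\big(Q(\psi^*,\Lambda)+2C^2z^2\tau\big).$$
Using $\sqrt\theta\le\theta$ and (8),
$$\mathbb E\Gamma-q\sqrt{\operatorname{Var}\Gamma}\ \ge\ \theta\big(V-O(\delta^2)\big)\ \ge\ V-O(\delta^2).$$
The last inequality holds because $V>A\delta$ makes the bracket positive when $A$ is large. Each summand of $\Gamma$ is within $2C\tau$ of its mean, so Lemma A.1 with $\gamma=\alpha$ proves (ii).

**Step 3: a least favourable prior.** Put $t_x^2=\operatorname{tr}\Lambda_x^*$ and $\eta_x=|\beta_x|/t_x$. Then $\eta_x\le(C/c)t_x\le1$ for small $\delta$. Draw the $\mu_x$ independently as follows.

- With probability $\eta_x$, set $\mu_x=t_x\beta_x/|\beta_x|$.
- Otherwise choose a vector $e$ from an orthonormal eigenbasis of $\Lambda_x^*$, with probability $e^\top\Lambda_x^*e/t_x^2$. Set $\mu_x=\pm t_xe$ with a fair sign.

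Since $|\mu_x|=t_x$ always, this finite prior is supported on $\mathcal S$. Its mean is $\beta_x$. Its second moment $\tilde\Lambda_x$ satisfies $\|\tilde\Lambda_x-\Lambda_x^*\|_F\le2\eta_xt_x^2=O(t_x^3)$.

**Step 4: the posterior.** Given all observations, the $\mu_x$ remain independent. Fix a prompt and drop its index. Let $\bar f$ be the marginal density of $O$. Let $\hat\mu(O)$ and $\Xi(O)$ be the posterior mean and covariance, with $\hat\mu=0$ where $\bar f=0$. Note that $|\hat\mu|\le t$.

Put $h:=\beta+\Lambda^*s$, so that $\mathbb E_0|h|^2=O(t^4)$. Averaging the expansion (2) over the prior, with weights $1$ and $u$, gives
$$\|\bar f-f_0\|_1\le|\beta|+t\omega(\tau)=O(t\delta^2),$$
$$\int|\hat\mu\bar f-hf_0|\le t^2\omega(\tau)+\|\tilde\Lambda-\Lambda^*\|_F=O(t^2\delta^2).$$
Together these imply $\mathbb E_0|\hat\mu-h|=O(t^2\delta^2)$.

Couple $O$ with $O'\sim f_0$ so that $\mathbb P(O\ne O')=\frac12\|\bar f-f_0\|_1$, independently across prompts. Then
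$$\mathbb E|\hat\mu(O)-h(O')|\le2t\,\mathbb P(O\ne O')+\mathbb E_0|\hat\mu-h|=O(t^2\delta^2).\tag{9}$$

By (7), the posterior second moment differs from $\tilde\Lambda$, in expected Frobenius norm, by at most $t^2\max_u\|f_u-\bar f\|_1\le4t^3$. Here $u$ ranges over the support of the prior. Also $\mathbb E|\hat\mu|^2\le t\,\mathbb E|\hat\mu|=O(t^3)$ by (9). Hence
$$\mathbb E\|\Xi(O)-\Lambda^*\|_F=O(t^3).\tag{10}$$

**Step 5: a bound for all policies at once.** Define
$$M:=\max_{a\in\prod_xK_x}\Big\{\sum_x\hat\mu_x(O_x)^\top a_x-q\Big(\sum_xa_x^\top\Xi_x(O_x)a_x\Big)^{1/2}\Big\}.$$
Let $M'$ be the same maximum with $h_x(O'_x)$ and $\Lambda_x^*$ in place of $\hat\mu_x$ and $\Xi_x$. Since $\sum_xt_x^2=z^2$ and $t_x\le\tau$, equations (9) and (10) give
$$\mathbb E|M-M'|=O(\delta^2+\sqrt\tau)=O(\delta^2).$$

We next separate the prompts in $M'$. Let $\sigma$ range over the grid $\{\tau,2\tau,\dots,\lceil Cz/\tau\rceil\tau\}$. For every $v\in[0,C^2z^2]$, some grid point has $\sqrt v\le\sigma\le\sqrt v+\tau$. That point satisfies $\frac12(\sigma+v/\sigma)\le\sqrt v+\tau/2$. Consequently $M'\le q\tau/2+\max_\sigma T_\sigma$, where
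$$T_\sigma:=-\frac{q\sigma}2+\sum_x\max_{a\in K_x}\Big\{h_x(O_x')^\top a-\frac q{2\sigma}a^\top\Lambda_x^*a\Big\}.$$

The maximizers are unique and continuous in $h_x$, so they form a family $\psi\in\Psi$. The inequality $\frac12(\sigma+Q/\sigma)\ge\sqrt Q$ and the left side of (6) give $\mathbb ET_\sigma\le V'$.

The summands of $T_\sigma$ are independent and lie in $[0,C|h_x|]$. Thus $\operatorname{Var}T_\sigma=O(\sum_xt_x^4)=O(\tau^2)$. There are $O(1/\tau)$ grid points, so
$$\mathbb E\max_\sigma(T_\sigma-V')_+\le\Big(\sum_\sigma\operatorname{Var}T_\sigma\Big)^{1/2}=O(\sqrt\tau).$$
With (8), this proves $\mathbb E(M-V)_+=O(\delta^2)$. By Markov's inequality, for some constant $A_1>0$,
$$\mathbb P(M>V+\delta)\le A_1\delta.\tag{11}$$

**Step 6: proof of (i).** Put $\gamma=\alpha+2A_1\delta$, which is at most $1/2$ for small $\delta$. Take any update, and condition on the observations and on its random seed. This fixes $a$.

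The gain is now a sum of independent terms, each within $2C\tau$ of its mean. Its standard deviation is at most $Cz$. Its mean minus $q$ standard deviations is at most $M$. Since $\Phi^{-1}(\gamma)+q=O(\delta)$, Lemma A.1 shows that $\Gamma\le M+O(\delta)$ with conditional probability at least $\gamma$. By (11), for $A$ large enough,
$$\mathbb P(\Gamma\le V+A\delta)\ge\gamma-A_1\delta>\alpha.$$
This probability is an average over a prior supported on $\mathcal S$, so (i) follows.

Parts (i) and (ii) give $|G(\alpha)-V|\le A\delta$ when $V>A\delta$. Otherwise use (i) and $G(\alpha)\ge0$, which holds because keeping $\pi_0$ guarantees every negative margin.

**Step 7: proof of (iii).** Cauchy–Schwarz gives $L\le z\sqrt Q$. Thus $J\le0$ when $q\ge z$, and $\psi=0$ attains zero.

For the lower bound, put $\bar s_x=s_x\mathbf 1\{|s_x|\le T\}$ and $\psi_x=\frac c{2T}(\bar s_x-\mathbb E_0\bar s_x)$. Then $\psi\in\Psi_0$, and for every $\Lambda\in\mathcal L$,
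$$L\ge\frac c{2T}(1-\chi_T)z^2,\qquad\sqrt Q\le\frac c{2T}z.$$
This is the stated bound. It is positive when $q<z$ and $T$ is large. ∎

### A.3 Proof of Theorem 2

Let the columns of $B$ be a basis of $\mathcal T$. Write $\pi-\pi_0=Ba$, $X_i=B^\top R_i$ and $\mu=B^\top r^*$. The risk event is $\{\mu^\top a\le0\}$. Any direction $a$ becomes feasible after positive rescaling, which leaves this event unchanged.

We use the Neyman–Pearson bound in the following form. For two Gaussians with a common covariance and means at Mahalanobis distance $2v$, the average error of any test is at least $\Phi(-v)$.

**Known covariance.** Choose $B^\top\Sigma B=I$, so that $z_{\max}=|\mu|$. The direction $\bar X$ has risk $\Phi(-\sqrt m|\mu|)$ when $\mu\ne0$.

Put $r'=r^*-2\Sigma B\mu$. Then $B^\top r'=-\mu$, and the samples under $r^*$ and $r'$ are at Mahalanobis distance $2\sqrt m|\mu|$. No deviation improves both rewards, so the sign of $\mu^\top a$ is a test between them. Hence every update satisfies
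$$\mathrm{Risk}_0(r^*)+\mathrm{Risk}_0(r')\ge2\Phi(-\sqrt m|\mu|).$$
This proves the minimax formula. If $a$ is an odd function of $(X_i)$, the two risks are equal, which proves the rest of (a).

**Unknown covariance: upper bound.** A uniformly random direction has risk $1/2$. For $m\ge D$, let $\mathbf X$ have rows $X_i^\top$ and take
$$a=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf 1.$$
When $m>D$, the Sherman–Morrison formula shows that this is a positive multiple of the inverse sample covariance applied to $\bar X$.

The quantity $\mu^\top a$ is invariant under invertible linear changes of coordinates. We may therefore assume $X_i\sim\mathcal N(z_{\max}e_1,I)$. Write $\mathbf X=[y,W]$, where $y$ is the first column. Let $\Pi$ project onto the orthogonal complement of the columns of $W$. Eliminating the other coordinates from the normal equations gives
$$a_1=\frac{\mathbf 1^\top\Pi y}{y^\top\Pi y}.$$
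Given $W$, the numerator has law $\mathcal N(z_{\max}|\Pi\mathbf 1|^2,|\Pi\mathbf 1|^2)$. The risk is therefore $\mathbb E\,\Phi(-z_{\max}|\Pi\mathbf 1|)$. The range of $\Pi$ is a uniformly random subspace of dimension $m-D+1$, so $|\Pi\mathbf 1|^2/m$ has the law of $U$.

**Unknown covariance: lower bound.** Draw a fair sign $\varsigma$ and, independently, $b\sim\mathcal N(0,tI_{D-1})$. Given these, let
$$X_i=(\varsigma z+b^\top W_i+\xi_i,\ W_i),$$
with $(\xi_i,W_i)$ independent standard normal vectors. Complete $B$ to a basis of the full reward space, and make the remaining coordinates of $R_i$ independent standard normals. For every $(\varsigma,b)$, this is an instance of Assumption 1 with $\mu=\varsigma ze_1$ and $z_{\max}=z$.

An update improves on the reference only if $\operatorname{sign}a_1=\varsigma$. The matrix $W$ is independent of $\varsigma$. Given $W$ and $\varsigma$, the first data column has law $\mathcal N(\varsigma z\mathbf 1,I+tWW^\top)$. The average risk of any update is thus at least
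$$\mathbb E\,\Phi\Big(-z\sqrt{\mathbf 1^\top(I+tWW^\top)^{-1}\mathbf 1}\Big).$$
As $t\to\infty$, the inverse converges to $\Pi$. Dominated convergence gives the lower bound $\mathbb E\,\Phi(-z|\Pi\mathbf 1|)$. For $m\ge D$ this matches the upper bound. For $m<D$ we have $\Pi=0$ almost surely, and the bound is $1/2$. ∎

### A.4 Proof of Proposition 3

Use the coordinates of Appendix A.3 with $B^\top\Sigma B=I$, so that $X\sim\mathcal N(\mu,I_D)$. The policies form a polytope $K$ whose nearest facet is at distance $\ell_*=\sqrt{2\epsilon_*}$ from the origin. Put $\ell=\sqrt{2\epsilon}$.

**Upper bound.** The update $\pi_\Sigma$ maximizes $X^\top a$ over $K\cap\{|a|\le\ell\}$. This set contains the ball of radius $\kappa\ell$, so $X^\top a\ge\kappa|X||a|$. The angle between $a$ and $X$ is therefore at most $\arccos\kappa$.

If $|X-\mu|<\kappa|\mu|$, the angle between $X$ and $\mu$ is less than $\arcsin\kappa$. The two angles sum to less than $\pi/2$, so $\mu^\top a>0$. This proves the upper bound.

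The maximizer is almost surely unique, hence an extreme point of the feasible set. An extreme point with $|a|<\ell$ is a vertex of $K$, that is, a deterministic policy. This proves the final assertion of the proposition, given the lower bound.

**Lower bound.** For $\kappa=1$, use Theorem 2(a). Otherwise let $u$ be the outward unit normal of the nearest facet. Every permitted step satisfies $u^\top a\le\ell_*\le\kappa|a|$.

Fix $\kappa'\in(\kappa,1)$. For unit $w\perp u$, put $v_w=\sqrt{1-\kappa'^2}\,u+\kappa'w$. If $a$ is a unit vector with $u^\top a\le\kappa$, then $v_w^\top a<0$ for $w$ opposite to the component of $a$ orthogonal to $u$. Any $w$ works if that component vanishes. By compactness, finitely many vectors $w_1,\dots,w_N$, with $N\ge2$, suffice for all such $a$.

Take rewards of the form $r^*=\Sigma B\mu$. At $\mu=z\sqrt{1-\kappa'^2}\,u$, one of the events $\{v_{w_j}^\top a\le0\}$ has probability at least $1/N$. Moving to $\mu=zv_{w_j}$ is a shift of Mahalanobis length $\kappa'z$. By the Neyman–Pearson lemma, the risk there is at least $\Phi(\Phi^{-1}(1/N)-\kappa'z)$. Since $N$ depends on neither $z$ nor the update, letting $z\to\infty$ and then $\kappa'\downarrow\kappa$ proves the claim. ∎

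### A.5 Proof of Proposition 4

The trust region is $|a|\le\ell$ with $\ell^2=2n^2\epsilon_n$. Put $t=z/\sqrt n$. By passing to subsequences, it suffices to treat two cases.

**Large radii: $\liminf\ell^2/n>0$.** Take $\mu_x=-t$ for all $x$. The optimality conditions give $a_x=\psi_\lambda(O_x)$, where $\psi_\lambda(o)$ is $\lambda o$ clipped to $[-p,1-p]$ and $\lambda\in(0,\infty]$ depends on the data.

Either $\lambda=\infty$, or $\ell=|a|\le\lambda|O|$. Since $|O|^2/n\to1$ in probability, there is $\lambda_0>0$ such that $\lambda\ge\lambda_0$ with probability tending to one. For every fixed $\lambda\ge\lambda_0$,
$$\mathbb E\psi_\lambda(Z)=\int_p^{1-p}\Phi(-y/\lambda)\,dy\ge\mathbb E\psi_{\lambda_0}(Z)=:d_0>0.$$

Each $\psi_\lambda$ is monotone with total variation one. The empirical distribution function of the $O_x$ converges uniformly to $\Phi$ in probability. Hence $n^{-1}\sum_x\psi_\lambda(O_x)$ converges to $\mathbb E\psi_\lambda(Z)$ uniformly in $\lambda$. With probability tending to one,
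$$\Gamma=-t\sum_xa_x\le-\tfrac12zd_0\sqrt n.$$

**Small radii: $\ell^2/n\to0$.** Draw $\mu_x=\pm t$ with independent fair signs. The posterior means are $\hat\mu_x=t\tanh(tO_x)$, and the posterior variances are at most $t^2$. Every update with $|a|\le\ell$ therefore satisfies
$$\mathbb E\Gamma^2\le\ell^2\big(\mathbb E|\hat\mu|^2+t^2\big)\le\frac{\ell^2}n\big(z^4(1+t^2)+z^2\big)\to0.$$
So $\Gamma\to0$ in probability along some sequence of sign patterns, all of which lie in $\mathcal S$. Along that sequence, $\mathrm{Risk}_g\to1$ for every $g>0$. ∎

## References

- Banerjee, D., Saha, K., and Gopalan, A. (2024). Risk-aware alignment must incorporate reward uncertainty. arXiv:2410.23726.
- Bastani, H., Bastani, O., and McLaughlin, B. (2025). Beating the winner's curse via inference-aware policy optimization. arXiv:2510.18161.
- Britten-Jones, M. (1999). The sampling error in estimates of mean-variance efficient portfolio weights. *Journal of Finance*, 54.
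- Christiano, P., et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Coste, T., Anwar, U., Kirk, R., and Krueger, D. (2023). Reward model ensembles help mitigate overoptimization. arXiv:2310.02743.
- Delage, E., and Mannor, S. (2010). Percentile optimization for Markov decision processes with parameter uncertainty. *Operations Research*, 58.
- Hahami, E., Zimmermann, Y., Zhou, R., and Benarroch Jedlicki, J. (2026). A unifying lens on reward uncertainty in RLHF. arXiv:2606.09073.
- Hampel, F., Ronchetti, E., Rousseeuw, P., and Stahel, W. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.
- Ingster, Yu., and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kataoka, S. (1963). A stochastic programming model. *Econometrica*, 31.
- Montiel Olea, J. L., Plagborg-Møller, M., and Wolf, C. K. (2026). Optimal policy with noisy sufficient statistics. arXiv:2610.40582.
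- Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50.
- Ouyang, L., et al. (2022). Training language models to follow instructions with human feedback. *NeurIPS*.
- Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16.
- Reed, I., Mallett, J., and Brennan, L. (1974). Rapid convergence rate in adaptive arrays. *IEEE Transactions on Aerospace and Electronic Systems*, 10.
- Roy, A. D. (1952). Safety first and the holding of assets. *Econometrica*, 20.
- Shevtsova, I. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.
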